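# How few subfunctions does it take to learn with non-trivial savings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio and Tan showed that an $n$-variable Boolean function can be learned from queries in less than $2^n$ time if it has very few subfunctions on a block of variables. We ask what happens when the number of subfunctions is only slightly below the maximum. We show that this already suffices, without membership queries, and even when the block varies in an unknown way from one part of the cube to another. In more detail,

1. Read-once branching programs of size $2^{n-s}$, with no restriction on the variable order, are distribution-free PAC learnable from random examples in time $\mathrm{poly}(n)\cdot 2^{n-\Omega(s/\log(2n/s))}$. Earlier learning and compression algorithms stopped at size $2^{n/2}$. Ours has non-trivial savings up to size $2^{n-\omega(\log^2 n)}$, while size $O(2^n/n)$ suffices for every function.
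2. For the functions on which Nečiporuk's measure is at most $N$, the optimal savings is $\Theta(n^2/N)$. In particular, full-basis formulas of size $S$ are learnable with savings $\Omega(n^2/S)$, the square of what the earlier method gives with membership queries.

## 1 Introduction

A truth table that repeats itself should be easier to learn than one that does not. Servedio and Tan [ST17] proposed a setting in which this can be measured. Every function on $\{0,1\}^n$ can be learned by memorization in time about $2^n$. They asked for algorithms that run in time $2^{n-s}$, and called the *savings* $s$ *non-trivial* if $s=\omega(\log n)$.

Two of their results rest on repeated subfunctions. The first learns any function that has at most $2^{n^\beta}$ subfunctions on a block of $n^\delta$ variables, provided that $\beta+\delta<1$. It covers the models to which Nečiporuk's lower bound method applies. The second observes that Angluin's algorithm [Ang87] has non-trivial savings on read-once branching programs of size up to about $2^{n/2}$, when they read their variables in the order $x_1,\dots,x_n$. Both use membership queries.

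These hypotheses ask for a great deal of repetition. A block of $j$ variables can carry $2^{n-j}$ subfunctions, and read-once programs do not compute all functions until their size is about $2^n/n$.

**This work: a little repetition is enough.** We ask *how close to these maximum values a function can come and still be learned with non-trivial savings.* We show that it can come very close. This is a special feature of the models in question. Under a cryptographic conjecture, the same statement is false for read-twice programs (Section 5.1).

**An easy special case.** Suppose that we know a block $J$ of $j$ variables, and a list of at most $2^{n/2}$ functions that contains every subfunction of the target on $J$. Draw $\mathrm{poly}(n)\cdot 2^{n-j}$ examples and store them. To predict at $x$, search the list for the first function that fits the examples in the subcube of $x$. The resulting hypothesis is described by one index per subcube, so it generalizes by Occam's razor. Computing all the indices would take far more than $2^n$ time, but a prediction needs only one of them.

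Two things go wrong for a read-once program of size $2^{0.99n}$. First, there is no list. The subfunctions are arbitrary, and the sample shows only an exponentially small part of each subcube. Second, there is no block. The last $j$ variables to be read depend on the input, and there are many more than $2^j$ possibilities for them, so the hypothesis cannot afford to describe a subcube in every direction. It must select a few subcubes that cover the cube, and there is no time to compute the whole selection.

**Relation to previous work.** Chen et al. [CKK+15] used greedy set cover to *compress* read-once programs of size up to about $2^{n/2}$, given the whole truth table. We know of no earlier learning algorithm that passes this size, even for a fixed order and with membership queries. Cavalar and Lu [CL22] applied the Nečiporuk learner of [ST17] to comparator circuits. Savings for other classes appear in [Kar24, CFPS26]. Gheorghiu [Ghe27] combines predictions from several blocks, using membership queries under the uniform distribution.

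When all the subcubes are parallel, our problem is that of learning a matrix with few distinct rows. It was introduced in [GRS93], and Goldman and Warmuth [GW95] gave an online algorithm for it that keeps a weight for each pair of rows. Section 4.1 extends their algorithm to subcubes in unknown directions. Our PAC learner is different. It combines greedy covering and Occam's razor, as in [Hau88], with a local computation algorithm. That algorithm follows the sampling-by-levels approach used for matching and set cover in [KMNT20, GMRV20]. Local computation was used for learning monotone functions in [LRV22].

### 1.1 Our techniques and results

Let $\mathrm{Num}_j(f)$ be the least number of distinct subfunctions of $f$ that occur in a partition of $\{0,1\}^n$ into $j$-dimensional subcubes. The subcubes need not be parallel. Every $f$ has $\mathrm{Num}_j(f)\le 2^{n-j}$.

**Theorem 1.** *Let $j$ be a multiple of $8$ with $8\log n\le j\le n/2$. The class of all $f:\{0,1\}^n\to\{0,1\}$ with*
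$$\mathrm{Num}_j(f)\le 2^n\Big/\binom nj^{100} \tag{1}$$
*can be learned*

1. *in the distribution-free PAC model, from random examples only, to error $\varepsilon$ in time $\mathrm{poly}(n)\cdot 2^{n-j/8}/\varepsilon$; and*
2. *exactly and deterministically, from equivalence queries only, in time $\mathrm{poly}(n)\cdot 2^{n-j/2}$.*

Part (1) is our main result. The learner takes its list of subfunctions from the sample itself, as a dictionary of partly labeled subcubes (Section 3.1). It selects subcubes by a random process whose outcome at any one point can be found by examining only $\binom nj^{O(1)}$ subcubes (Section 3.2).

Say that a class is *learnable with savings $\sigma$* if it has algorithms of both kinds above, with running times $\mathrm{poly}(n)\cdot2^{n-\sigma}/\varepsilon$ and $\mathrm{poly}(n)\cdot2^{n-\sigma}$.

**Theorem 2.** *For $1\le s\le n$, read-once branching programs of size $2^{n-s}$ are learnable with savings $\Omega(s/\log(2n/s))$.*

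These programs compute all functions of $\lfloor n-s\rfloor-1$ variables, so no learner saves more than $s+O(\log n)$. Hence linear savings is possible *if and only if* the size bound is $2^{(1-\Omega(1))n}$.

Let $\mathrm{Num}(f,J)$ be the number of subfunctions of $f$ on the block $J$. *Nečiporuk's measure* $\mathrm{Nec}(f)$ is the maximum of $\sum_i\log \mathrm{Num}(f,J_i)$ over all partitions $J_1,J_2,\dots$ of the variables. It is $O(n^2/\log n)$ for every $f$, because $\log\mathrm{Num}(f,J)\le\min\{2^{|J|},n\}$.

**Theorem 3.**

1. *For $N\ge n$, the functions with $\mathrm{Nec}(f)\le N$ are learnable with savings $\Omega(n^2/N)$.*
2. *For $N\ge 20n$, there are a function $f$ with $\mathrm{Nec}(f)\le N$ and a distribution under which every circuit that approximates $f$ to error $1/4$ has size $\Omega(2^{n-10n^2/N}/n)$.*

So the optimal savings is $\Theta(n^2/N)$ throughout the range $n\le N=o(n^2/\log n)$. For concrete models of size $S\ge n$ we obtain the following savings (Corollary 5.2). The middle column is what Lemma 4.4 of [ST17] gives with its parameters optimized.

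| Model | [ST17], with membership queries | Here, without them |
|---|---|---|
| Full-basis formulas | about $n/S^{1/2}$ | $\Omega(n^2/S)$ |
| Branching programs, switching networks | about $n/S^{1/2}$ | $\Omega(n^2/(S\log n))$ |
| Switching-and-rectifier networks, non-deterministic branching programs, span programs over $\mathbb F_2$ | about $n/S^{2/3}$ | $\Omega(n^{3/2}/S)$ |

The last column matches the exponents in the correlation bounds of [CL22]. Theorem 3(2) limits what can be deduced from Nečiporuk's measure alone. It is not a lower bound for learning formulas.

## 2 Preliminaries

Logarithms are base 2, and $n$ is assumed to be sufficiently large.

**The learning models.** Hypotheses are Boolean circuits, and the learner pays for writing them down. The running time therefore bounds the size of the hypothesis and the cost of a prediction.

A PAC learner receives independent examples $(x,f(x))$ with $x$ drawn from an arbitrary unknown distribution. With probability at least $9/10$ it must output a circuit of error at most $\varepsilon$. An exact learner maintains a circuit $h$. As long as $h\ne f$, it receives an arbitrary labeled counterexample and may modify $h$.

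As in Claim 2.1 of [ST17], an exact learner is charged for building and modifying $h$. A stricter convention [CFPS26] also charges one evaluation of $h$ per counterexample. Theorem 1(2) gives no savings under that convention, and for the same reason it does not imply Theorem 1(1). The PAC results do not depend on this choice. In Section 4.2 we show that membership queries recover the savings of Theorem 3 under the stricter convention.

**Three standard facts.**

- *Occam's razor* [BEHW87]. Let $\mathcal H$ be a finite class. Given $(\ln|\mathcal H|+\ln 50)/\varepsilon$ examples, with probability at least $0.98$ every member of $\mathcal H$ that fits them has error at most $\varepsilon$.
- *Greedy covering* [Chv79]. On a universe of size $u$, the greedy algorithm for weighted set cover is within a factor $1+\ln u$ of optimal.
- *Machines to circuits* [PF79]. A multitape Turing machine running for $t$ steps can be simulated by a circuit of size $O(t\log t)$, which can be written down in time $t\cdot\mathrm{polylog}(t)$.

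**Subcubes and subfunctions.** A *$j$-subcube* $C$ is obtained by fixing all the variables outside a set $J$ of size $j$. We call $J$ the *direction* of $C$, and $x_J$ the *position* of a point $x\in C$. The *subfunction* of $f$ on $C$ consists of $J$ together with the induced function on $\{0,1\}^J$. Subcubes with the same subfunction are thus parallel.

A *read-once branching program* is a deterministic branching program in which no path tests a variable twice. Its size is its number of nodes. The next lemma uses a standard normal form (see [Weg00]).

**Lemma 2.1.** *If $f$ has a read-once branching program of size $S$, then $\mathrm{Num}_j(f)\le(2n+1)S$ for all $j$.*

*Proof.* For an inner node $v$, let $V(v)$ be the set of variables tested before $v$ on at least one path from the source. For a sink, let $V(v)=[n]$. If $u$ tests $x_i$ and has an edge to $v$, then $i\notin V(u)$ and $V(u)\cup\{i\}\subseteq V(v)$. Insert dummy tests on this edge for the remaining variables of $V(v)$.

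The new program has at most $(2n+1)S$ nodes. Every source-to-sink path tests each variable once, and all paths to a given node test the same variables. The paths of length $n-j$ from the source partition the cube into $j$-subcubes, and the subfunction on each is determined by the node reached. □

### 2.1 A first step: compression

Unknown directions are easy to handle if we have the whole truth table and $2^{O(n)}$ time.

**Claim 2.2.** *Given the truth table of $f$ and any $j$, one can deterministically construct in time $2^{O(n)}$ a formula for $f$ of size $O(n^2)\cdot(2^{n-j}+2^j\,\mathrm{Num}_j(f))$.*

*Proof.* An *option* is a set $\mathcal A$ of $j$-subcubes that all have the same subfunction. Its cost is $2^j+|\mathcal A|$. There is a formula of size $O(n)$ times this cost that equals $f$ on $\bigcup\mathcal A$ and is $0$ elsewhere. The cube can be covered by options of total cost at most $2^j\,\mathrm{Num}_j(f)+2^{n-j}$. We run the greedy algorithm and take the OR of the resulting formulas.

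Each greedy step takes $2^{O(n)}$ time. Indeed, subcubes with the same subfunction are disjoint, so the best option with a given subfunction and cardinality consists of the subcubes with the most uncovered points. □

By Lemma 2.1, read-once programs of size $S\le 2^n$ can be compressed to size $\mathrm{poly}(n)\cdot\sqrt{S2^n}$. This is non-trivial for $S$ up to $2^n/\mathrm{poly}(n)$.

## 3 Learning from random examples via a locally computed cover

In this section we prove Theorem 1(1). Put
$$B=2^{j/8},\qquad K=2^j=B^8,\qquad F=\binom nj,\qquad L=\lceil 2^n/F^{50}\rceil .$$
Each $j$-subcube has $K$ points, and each point lies in $F$ of them. From now on "subcube" means $j$-subcube. The hypotheses on $j$ and condition (1) give
$$n\le B,\qquad K\le F,\qquad \log F\le n/100. \tag{2}$$

Fix a partition $\mathcal P$ that attains $\mathrm{Num}_j(f)$. It is used only in the analysis. Let $T$ be the set of points in the sample. Until Section 3.3, $T$ is an arbitrary fixed set.

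### 3.1 Describing one subcube using a random dictionary

The *pattern* of a subcube $C$ with direction $J$ is the partial function on $\{0,1\}^J$ given by the labels of $T\cap C$. The *dictionary* consists of the patterns of $L$ subcubes, drawn independently and uniformly from all $F2^{n-j}$ subcubes.

A *piece* for $C$ is either

- a dictionary pattern with the same direction as $C$ that agrees with the pattern of $C$ wherever both are defined, or
- a single labeled point of $T\cap C$.

A piece covers the points of $T\cap C$ at whose positions it is defined. Run the greedy algorithm, with a fixed rule for ties, to cover $T\cap C$ by pieces. For $x\in C$, let $g_C(x)$ be the value of the first chosen piece that is defined at the position of $x$, or $0$ if there is none. Then $g_C$ agrees with $f$ on $T\cap C$.

Call $C$ *good* if the greedy algorithm chooses at most $nB^5$ pieces.

**Lemma 3.1.** *With probability at least $0.97$ over the dictionary, all but $100\cdot 2^{n-j}/B$ members of $\mathcal P$ are good.*

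*Proof.* Divide $\mathcal P$ into classes according to subfunction. Call a class *small* if it has fewer than $F^{100}/(KB)$ members. By (1), the small classes have at most $2^{n-j}/B$ members in total.

Fix a class that is not small, and let $\rho$ be its size. The number of dictionary draws that land in it is binomial with mean
$$\mu=\frac{L\rho}{F2^{n-j}}\ge \frac{F^{49}}{B}\ge K .$$
Put $q=B^4\le\mu/2$. By Chebyshev's inequality, fewer than $q$ draws land in the class with probability at most $4/\mu\le 1/B$.

Condition on at least $q$ draws landing in the class. The first $q$ of them are independent uniform members of the class, and their patterns are pieces for every member $C$. Let $\ell(C)$ be the number of points of $T\cap C$ that these $q$ patterns fail to cover. For a position $c$, let $\varphi_c$ be the fraction of members whose point at position $c$ lies in $T$. Summing over the members of the class,
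$$\mathbb E\sum_C\ell(C)=\sum_c\rho\,\varphi_c(1-\varphi_c)^q\le \frac{\rho K}{q}=\rho B^4 .$$
So the expected number of members with $\ell(C)>B^5$ is at most $\rho/B$. Every other member has a cover by at most $q+B^5\le 2B^5$ pieces. Such a member is good, since $2B^5(1+\ln K)\le 2jB^5\le nB^5$.

Altogether, the expected number of members of $\mathcal P$ that are not good is at most $3\cdot2^{n-j}/B$. Markov's inequality finishes the proof. □

### 3.2 Selecting few subcubes locally

Many subcubes outside $\mathcal P$ may be good. If each point chose an arbitrary good subcube containing it, nearly $2^n$ different subcubes might be used, and the hypothesis would have no short description. The next lemma coordinates the choices.

**Lemma 3.2.** *Let $\mathcal G$ be any family of subcubes. There is a rule, using $\mathrm{poly}(n)\cdot F$ random bits, that selects an ordered subfamily $\mathcal S\subseteq\mathcal G$ such that with probability at least $0.99$:*

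1. *$|\mathcal S|\le 12n^2\,2^n/B^6$.*
2. *Every $C\in\mathcal G$ has fewer than $K/B$ points outside $\bigcup\mathcal S$.*
3. *For every $x$, one can find the first member of $\mathcal S$ containing $x$, or learn that there is none, with at most $F^{13}$ tests of membership in $\mathcal G$ and $\mathrm{poly}(n)\cdot F^{14}$ further Turing machine steps. All points of the tested subcubes lie within Hamming distance $9\log F$ of $x$.*

*Proof.* Let $R=\lceil\log F/\log B\rceil\le n$, so that $F\le B^R\le F^{9/8}$. Let $p_i=B^{i-R}$ for $0\le i\le R$. For each $i\in[R]$, form a set $\mathcal J_i$ by including each direction independently with probability $p_i$.

**The selection.** Let $U_0=\{0,1\}^n$, and let $\mathcal A_0$ be the family of all subcubes. For $i=1,\dots,R$ define
$$\begin{aligned}
\mathcal A_i&=\{C\in\mathcal G: |C\cap U_{i-1}|\ge K/B\},\\
\mathcal S_i&=\{C\in\mathcal A_i:\text{ the direction of } C\text{ is in }\mathcal J_i\},\\
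U_i&=U_{i-1}\setminus\textstyle\bigcup\mathcal S_i .
\end{aligned}$$
Thus $\mathcal A_0\supseteq\mathcal A_1=\mathcal G\supseteq\mathcal A_2\supseteq\cdots$. Let $\mathcal S=\bigcup_i\mathcal S_i$, ordered first by round and then by direction.

We claim that the following holds with probability at least $0.99$.

> $(*)$ For all $0\le l<i\le R$ and all $x\in U_l$, at most $12nB^{i-l}$ members of $\mathcal A_l$ contain $x$ and have direction in $\mathcal J_i$.

Let $d_l(x)$ be the number of members of $\mathcal A_l$ that contain $x$. These members have distinct directions. We have $d_0(x)=F\le 1/p_0$. For $l\ge1$, the family $\mathcal A_l$ is determined by $\mathcal J_1,\dots,\mathcal J_{l-1}$. Given these sets, if $d_l(x)>2n/p_l$ then $x$ lies in $U_l$ with probability at most $(1-p_l)^{2n/p_l}\le e^{-2n}$.

Next condition on $\mathcal J_1,\dots,\mathcal J_l$ and suppose that $d_l(x)\le 2n/p_l$. The count in $(*)$ is then binomial with mean at most $2nB^{i-l}$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So the count exceeds $12nB^{i-l}$ with probability at most $2^{-12n}$. A union bound over the at most $n^22^n$ triples $(l,i,x)$ proves the claim. Assume $(*)$ from now on.

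**Size and coverage.** Each member of $\mathcal S_i$ contains at least $K/B$ points of $U_{i-1}$. By $(*)$ with $l=i-1$, each point of $U_{i-1}$ lies in at most $12nB$ members of $\mathcal S_i$. Hence $|\mathcal S_i|\le 12nB^22^n/K$, which gives item 1.

Since $p_R=1$, all of $\mathcal A_R$ is selected. Every other member of $\mathcal G$ has fewer than $K/B$ points in $U_{R-1}$. This gives item 2.

**Local computation.** We define a procedure $\mathsf{Find}(x,i)$. It returns the first member of $\mathcal S_1\cup\dots\cup\mathcal S_i$ that contains $x$, or $\bot$ if $x\in U_i$. For $i=0$ it returns $\bot$. For $i\ge1$ it acts as follows.

- Call $\mathsf{Find}(x,i-1)$, and return the answer if it is a subcube.
- Otherwise, go in order through the subcubes $C\ni x$ with direction in $\mathcal J_i$. For each, check whether $C\in\mathcal A_1,\ C\in\mathcal A_2,\dots,\ C\in\mathcal A_i$, stopping at the first failure. The check for $\mathcal A_1$ is one membership test. For $l\ge 1$, the check for $\mathcal A_{l+1}$ calls $\mathsf{Find}(y,l)$ for all $y\in C$.
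- Return the first $C$ that passes all the checks, or $\bot$ if none does.

Let $Q_i$ be the largest total number of calls and membership tests in a run of $\mathsf{Find}(\cdot,i)$, so that $Q_0=1$. The second step is reached only if $x\in U_{i-1}$, and then $x\in U_l$ for all $l<i$. The check for $\mathcal A_{l+1}$ is made only on members of $\mathcal A_l$. By $(*)$ it is made at most $12nB^{i-l}$ times. Therefore
$$Q_i\le 1+Q_{i-1}+\sum_{l=0}^{i-1}12nB^{i-l}\,K\,Q_l .$$

We show by induction that $Q_i\le B^{11i}$. Since $nK\le B^9$, the sum is at most
$$12B^9\sum_{l<i}B^{i+10l}\le 24B^{11i-1},$$
and the induction goes through because $B\ge 26$. Thus $Q_R\le (B^R)^{11}\le F^{13}$.

The recursion stack has $\mathrm{poly}(n)$ bits, so each call or test needs $\mathrm{poly}(n)\cdot F$ steps of bookkeeping. Each level of the recursion moves at most $j$ in Hamming distance, and $Rj=8\log (B^R)\le 9\log F$. This gives item 3. □

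### 3.3 The learning algorithm

*Proof of Theorem 1(1).* The learner draws $m=O(n^42^n/(B\varepsilon))$ examples, sorts them and removes repetitions. It builds the dictionary using $LK$ lookups, and draws the random bits for Lemma 3.2. Let $\mathcal G$ be the family of good subcubes, and let $\mathcal S$ be the selected subfamily. Neither family is computed. The hypothesis is
$$h(x)=\begin{cases} g_C(x)&\text{if } C \text{ is the first member of }\mathcal S\text{ containing }x,\\ f(x)&\text{if } x\in T\setminus\bigcup\mathcal S,\\ 0&\text{otherwise.}\end{cases}$$
It agrees with $f$ on $T$. For every $T$, the conclusions of Lemmas 3.1 and 3.2 both hold with probability at least $0.96$. Assume that they do.

**The hypothesis has a short description.** The members of $\mathcal P$ that are not good contain at most $100\cdot 2^n/B$ points. Each good member has fewer than $K/B$ points outside $\bigcup\mathcal S$. So at most $101\cdot2^n/B$ points lie outside $\bigcup\mathcal S$. The function $h$ is determined by three items:

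- The dictionary, which takes $O(LK)=O(2^n/B)$ bits.
- The ordered list $\mathcal S$, with the at most $nB^5$ chosen pieces of each member. A piece is named by $O(n)$ bits, so this takes $O(n^2B^5|\mathcal S|)=O(n^42^n/B)$ bits.
- The points outside $\bigcup\mathcal S$ at which $h=1$, which take $O(n2^n/B)$ bits.

Let $\mathcal H$ be the class of all functions that have a description of this form and length. It does not depend on the sample, and $\log|\mathcal H|=O(n^42^n/B)$. By Occam's razor, $h$ has error at most $\varepsilon$, except with an additional failure probability of $0.02$.

**The hypothesis has a small circuit.** Consider a multitape machine that is given $x$, the sample, the dictionary and the sets $\mathcal J_i$. In one pass it looks up $x$ in the sample and copies out the examples within distance $9\log F$ of $x$. By (2) this radius is at most $0.09n$, so at most $2^{n/2}\le L$ examples are copied.

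The machine then runs $\mathsf{Find}(x,R)$. To test whether a subcube is good, it reads the subcube's pattern off the copied examples and performs at most $K$ greedy steps. Each step is one pass over the dictionary. A test therefore takes $\mathrm{poly}(n)\cdot K^2L$ steps, as does the final evaluation of $g_C(x)$. The total is
$$\mathrm{poly}(n)\cdot(m+F^{15}L)=\mathrm{poly}(n)\cdot 2^n/(B\varepsilon).$$
The learner writes down the circuit that simulates this many steps, with everything except $x$ hard-wired. Its own running time obeys the same bound. □

## 4 Exact learning via pairs of subcubes

### 4.1 A deterministic learner using equivalence queries only

Goldman and Warmuth [GW95] predict an entry of a matrix by a weighted vote of the other rows. We hold a single vote among the subcubes of all directions. This increases the logarithm of the total weight by at most $n$, so the learner never has to identify the right direction.

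Fix $r\le n$. Two distinct subcubes with the same direction $J$ are *linked* if they fix the variables of $[r]\setminus J$ in the same way. Points at the same position in two linked subcubes are *twins*.

Let $M$ be the set of counterexamples received so far. Suppose that a linked pair has $a$ positions at which both twins lie in $M$. Its *weight* is $2^a$ if the twins have equal labels at all these positions, and $0$ otherwise.

On $x\in M$ the hypothesis returns the stored label. On $x\notin M$ it holds a vote. Each linked pair $\{C,C'\}$ such that $x\in C$ and the twin $x'\in C'$ of $x$ lies in $M$ casts its weight for $f(x')$. The heavier side wins, with ties going to $0$.

**Lemma 4.1.** *For all $f$, $j$ and $r$, this learner receives at most $2^{j+r}\,\mathrm{Num}_j(f)+\sqrt{3n}\cdot 2^{n-j/2}$ counterexamples.*

*Proof.* A counterexample $x$ is never already in $M$. Adding it changes only the weights of the pairs that voted on $x$. Those that voted correctly double, and the others drop to zero. The incorrect side was at least as heavy, so the total weight does not increase. The total starts below $8^n$. Hence two linked subcubes with the same subfunction have at most $3n$ positions at which both twins lie in $M$.

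Take a partition that attains $\mathrm{Num}_j(f)$. Group its members by their subfunction and by their fixed values among the first $r$ variables. There are at most $2^r\,\mathrm{Num}_j(f)$ groups, and any two members of a group are linked.

Consider a group of $\rho$ members, and let $d_c$ be the number of them whose point at position $c$ lies in $M$. Counting pairs gives $\sum_c d_c(d_c-1)\le 3n\rho^2$. By Cauchy–Schwarz,
$$\sum_c d_c\le 2^j+\sum_{c:\,d_c\ge1}(d_c-1)\le 2^j+\rho\sqrt{3n2^j}.$$
Sum over the groups, whose sizes add up to $2^{n-j}$. □

*Proof of Theorem 1(2).* Take $r=\lceil5\log F\rceil$. By (1) and Lemma 4.1, there are at most $m=2\sqrt n\cdot2^{n-j/2}$ counterexamples.

The vote at $x$ involves only points that differ from $x$ in at most $j$ of the first $r$ coordinates. There are at most $FK2^{n-r}$ such points, and a multitape machine can extract those in $M$ in one pass. For each of the $F$ directions, it sorts the extracted points by subcube and compares each linked subcube with the subcube of $x$. All weights have $O(n)$ bits. The running time is
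$$\mathrm{poly}(n)\cdot(m+F^2K^22^{n-r})=\mathrm{poly}(n)\cdot 2^{n-j/2}.$$
The learner builds the corresponding circuit once, with $m$ slots of hard-wired constants that are initially marked empty. It records each counterexample by filling in one slot, in time $\mathrm{poly}(n)$. □

### 4.2 Fast hypotheses from membership queries

**Claim 4.2.** *Suppose that we are given at most $n$ blocks of size $j$, and that $\mathrm{Num}(f,J)\le 2^{n-2j}$ for one of them. Then, with probability $1-o(1)$, $f$ can be learned exactly from membership and equivalence queries in time $\mathrm{poly}(n)\cdot2^{n-j/2}$. Every hypothesis can be evaluated by table lookup in time $\mathrm{poly}(n)$.*

*Proof.* For each block, draw $\lceil 3n2^{j/2}\rceil$ random positions. Query every subcube in that direction at these positions, and call the answers its *signature*. Two subcubes on which $f$ differs at more than $2^{j/2}$ positions have equal signatures with probability at most $e^{-3n}$. With probability $1-o(1)$ this happens for none of the at most $n4^n$ pairs.

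Choose a block with at most $2^{n-2j}$ distinct signatures. Query one subcube of each signature in full, and use its truth table on all subcubes with that signature. The result errs on at most $2^{n-j/2}$ points. These are collected by equivalence queries and stored in a search tree. □

The proofs in Section 5.2 supply such blocks. So all the savings obtained there also hold under the convention of [CFPS26] if membership queries are allowed.

## 5 Instantiating Theorem 1

Put $c=10^{-4}$. In each application we choose a real number $y\le cn$ and let $j$ be the largest multiple of $8$ that is at most $y$. If $j<8\log n$, then $2^{y}=\mathrm{poly}(n)$ and memorization already has savings $y$. Otherwise it suffices to verify (1), and Theorem 1 gives savings $\Omega(y)$. We use the bound $\log\binom nj\le y\log(en/y)$.

### 5.1 Read-once branching programs

*Proof of Theorem 2.* Let $\lambda=\log(2n/s)\ge1$ and $y=cs/\lambda$. Then
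$$\log\binom nj\le \frac{cs}{\lambda}\Big(\lambda+\log\lambda+\log\frac2c\Big)\le cs\Big(2+\log\frac2c\Big)\le\frac s{200}.$$
Since $j\ge8\log n$, we have $2n+1\le 2^{s/2}$. Lemma 2.1 now gives $\mathrm{Num}_j(f)\le2^{n-s/2}$, and (1) follows. □

The factor $\log(2n/s)$ is lost only because of running time. With $r=0$ and $j=\lfloor2s/3\rfloor$, Lemma 4.1 gives a learner that makes $\mathrm{poly}(n)\cdot2^{n-s/3}$ mistakes and runs in time $2^{O(n)}$.

Theorem 2 is unlikely to survive a second read. The following claim adapts the protocol of Håstad and Goldmann [HG91].

**Claim 5.1.** *Every function in $\mathsf{ACC}^0$ has a branching program of size $2^{n-n/(\log n)^{O(1)}}$ that reads each variable at most twice.*

*Proof.* By [BT94], the function has the form $g(P(x))$, where $P$ is a sum of at most $2^d$ conjunctions of at most $d$ literals each, and $d=(\log n)^{O(1)}$. Split the variables into blocks $X_0,\dots,X_d$ of size at least $b=\lfloor n/(d+1)\rfloor$. Each conjunction misses a block, so $P=\sum_iP_i$ with $P_i$ independent of $X_i$.

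The program reads and stores all the blocks except $X_0$, and sets a counter to $P_0(x)$. For $i=1,\dots,d$ it forgets $X_i$, reads $X_{i-1}$, and adds $P_i(x)$ to the counter. Finally it applies $g$. It has at most $2n+1$ layers, each of at most $2^{n-b}(2^d+1)$ nodes. □

Suppose that $\mathsf{ACC}^0$ contains pseudorandom functions on $n$-bit inputs that are secure against time $2^{O(n)}$. This follows from conjectures in [BIP+18] by taking a polynomially larger security parameter. Then the programs of Claim 5.1 cannot be learned with non-trivial savings. A learner would turn the truth table into an approximating circuit of size $o(2^n/n)$, and a random function has no such circuit.

### 5.2 Nečiporuk's measure

*Proof of Theorem 3(1).* Let $y=cn^2/N$. Split the variables into $\lfloor n/j\rfloor\ge n/(2j)$ blocks of size $j$ and a remainder. One of these blocks satisfies $\log \mathrm{Num}(f,J)\le 2Nj/n\le n/2$. Since $j\le cn$, we also have $\binom nj^{100}\le2^{n/2}$. So (1) holds. □

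**Corollary 5.2.** *For $S\ge n$, the models in the table of Section 1.1 are learnable with the savings in its last column.*

*Proof.* Nečiporuk's bounds give $\mathrm{Nec}(f)=O(S)$ for full-basis formulas, and $\mathrm{Nec}(f)=O(S\log n)$ for branching programs and switching networks [Juk12]. Apply Theorem 3(1).

For the last row, every partition satisfies $\sum_i\sqrt{\log\mathrm{Num}(f,J_i)}=O(S)$ [Pud87, KW93]. So some block of size $j$ has $\log\mathrm{Num}(f,J)=O((Sj/n)^2)$. This is at most $n/2$ when $y$ is a small enough constant times $n^{3/2}/S$, and (1) follows as before. □

For the lower bound we find a large set such that every function supported on it has small measure.

*Proof of Theorem 3(2).* Let $k=\lceil5n^2/N\rceil\le n/4+1$ and $a=\lceil2n/k\rceil$. Form $Z\subseteq\{0,1\}^n$ by including each point independently with probability $2^{-2k}$. A given $k$-dimensional subcube contains $a$ or more points of $Z$ with probability at most $(2^k2^{-2k})^a\le4^{-n}$, and there are at most $3^n$ such subcubes. Together with Chebyshev's inequality, this lets us fix $Z$ so that
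$$|Z|\ge2^{n-2k-1}\ge 2^{n-10n^2/N-3}$$
and every subcube of dimension at most $k$ contains at most $a-1\le 2n/k$ points of $Z$.

Let $f$ be any function that vanishes outside $Z$, and consider any partition of the variables. On a block $J$ of size $b\le k$, each subfunction has at most $2n/k$ ones. Hence
$$\log\mathrm{Num}(f,J)\le \frac{2n}k\log(2^b+1)\le\frac{4bn}k .$$
These blocks contribute at most $4n^2/k$ in total. There are fewer than $n/k$ larger blocks, and each contributes at most $n$. So $\mathrm{Nec}(f)\le5n^2/k\le N$.

Now choose the values of $f$ on $Z$ uniformly at random. By Hoeffding's inequality, a fixed circuit agrees with $f$ on at least three quarters of $Z$ with probability at most $e^{-|Z|/8}$. There are $2^{O(tn)}$ circuits of size $t\le2^n$. So for some $f$, every circuit with error at most $1/4$ under the uniform distribution on $Z$ has size $\Omega(|Z|/n)$. □

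## 6 Conclusion

We showed that a small shortfall in the number of subfunctions is enough for learning with non-trivial savings, and we determined the savings that Nečiporuk's measure can provide. Several questions remain.

- Can the factor $\log(2n/s)$ be removed from Theorem 2? In particular, can read-once programs of size $2^{n-\omega(\log n)}$ be learned with non-trivial savings?
- Does the exact-learning part of Theorem 2 hold when every counterexample is charged an evaluation of the hypothesis? Claim 4.2 gives this with membership queries when the variable order is fixed and known.
- Can full-basis formulas of size $S\gg n$ be learned with savings $\omega(n^2/S)$? By Theorem 3(2), such an algorithm must use more about formulas than their Nečiporuk measure.
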